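# SUBSAMPLING FOR CUMULATIVE LOGIT MODELS WHEN THE FITTED CURVES TOUCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of optimal subsampling under the cumulative logit link assumes that the fitted cumulative curves stay a fixed distance apart. With category-specific slopes and a misspecified model, the best fit can press them together. This paper studies that situation for a fixed number $d$ of parameters in a compact space. For three categories and Gaussian covariates, if the population proportional odds fit is interior and leaves a nonzero mean score, two-step optimal subsampling misses the full data estimator by at least $c/\sqrt{\log n}$. Here $n$ is the subsample size, and the full size lies between a large power of $n$ and $e^n$. Imposing the ordering constraints of all observations on the subsample fit restores mean squared error $O(1/n)$, uniformly over data sets with bounded fourth moments and a uniformly nondegenerate design. For bounded covariates and storage nearly linear in $n$, a number of data scans proportional to $d$ is sufficient for this accuracy, and is necessary in the worst case. For independent and identically distributed data, we derive the asymptotic distribution under an inverse moment condition, and A-optimal probabilities under further smoothness and sample size conditions.

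**Key words and phrases:** Model misspecification; ordinal data; partial proportional odds; Poisson subsampling; streaming lower bound.

## 1. Introduction

When a data set is too large to fit repeatedly, a weighted subsample can stand in for it. The standard procedure has two steps: a pilot fit determines the sampling probabilities, and a weighted likelihood is maximized on the selected observations. Wang et al. (2018) developed it for logistic regression, and Yao and Wang (2019) for softmax regression. Ye, Yu and Ai (preprint SS-2022-0277), hereafter YYA, treated four multinomial links under partial proportional odds. Under their assumptions, the subsample estimator approaches the full data estimator at rate $n^{-1/2}$, even when the model is wrong.

One of the four links needs an extra assumption. A cumulative logit model gives valid probabilities only where its linear predictors are ordered, and YYA require consecutive predictors to differ by a constant $c_0>0$. When the slopes depend on the category, this can fail for ordinary data, including data generated from the baseline-category link. We ask what becomes of optimal subsampling in that case, and what it costs to recover the usual accuracy.

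Crossing of fitted cumulative curves is a known difficulty; see Wurm et al. (2021) and Okuno and Harada (2023). A related mechanism occurs in misspecified empirical likelihood, where extreme observations control the fit (Schennach, 2007; Ghosh and Chaudhuri, 2019).

The closest subsampling results are those of Lie and Munteanu (2024) for Poisson regression and Ding et al. (2026) for transformation models. They handle a logarithmic singularity by shifting the domain and retaining the convex hull of the data, or an approximation to it. The idea of enforcing the full data domain is already in their work. They obtain relative loss error $\epsilon$ from about $\epsilon^{-2}$ sampled points, which through strong convexity gives only squared parameter error of order $n^{-1/2}$. Limit theory for constrained convex estimation, including the effect of boundary curvature, is given by Brunel (2025). It assumes a fixed constraint set and a loss that is finite around it, and neither holds here.

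This paper makes three contributions.

1. We show that the separation assumption cannot be dropped. In a misspecified three-category model with Gaussian covariates and sufficiently large full data, the five sampling rules compared by YYA converge at best logarithmically.
2. Under moment and design conditions, we prove that a constrained subsample fit has mean squared error $O(1/n)$, with no separation and no shift of the domain. For bounded covariates, the convex hull need not be stored, and we determine the worst-case number of scans up to a constant factor.
3. Under the conditions of Section 4, we find the asymptotic distribution and the matrix that replaces the inverse Hessian in the A-optimal probabilities.

Section 2 gives the model and the negative result. Section 3 studies the constrained estimator and its cost. Section 4 treats optimal probabilities, Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplementary Material that follows.

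## 2. Preliminaries

### 2.1 Cumulative Logit Models

The data are $(x_i,y_i)$, $i=1,\dots,N$, with $y_i\in\{1,\dots,J\}$ and $J\ge3$. The working model is

$$\operatorname{logit}P(y\le j\mid x)=x_{(0)}^T\beta_0+x_{(j)}^T\beta_j=:w_j^T\beta,\qquad j=1,\dots,J-1,\tag{2.1}$$

where $\beta\in\mathbb R^d$ and each $x_{(j)}$, $j\ge1$, contains an intercept. Put $L=\max_j\|w_j\|\ge1$ and $a_j(x)=w_j-w_{j-1}$.

For an observation with $1<y<J$, write $a=a_y(x)$, and define its *gap* $g=a^T\beta$ and its normalized gap $\tau=g/\|a\|$. For the other observations, set $\tau=\infty$ and omit all terms involving $a$ or $g$.

The logistic function satisfies $\sigma(s)-\sigma(s')=\sigma(s)\sigma(-s')(1-e^{s'-s})$. Hence the negative log-likelihood of one observation is

$$f=f^0-\log(1-e^{-g})=\phi-\log g,\tag{2.2}$$

with $f=\infty$ for $g\le0$. Here

$$f^0=\mathbb I(y<J)\log(1+e^{-w_y^T\beta})+\mathbb I(y>1)\log(1+e^{w_{y-1}^T\beta}),$$

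and $\phi=f^0+\psi(g)$ with $\psi(g)=\log\{g/(1-e^{-g})\}$. The function $\psi$ is smooth on $\mathbb R$, with $0<\psi'<1$ and bounded second and third derivatives. The loss $f$ is convex and nonnegative, and the score is $u=-\nabla\phi+a/g$.

Let $\beta^\circ$ have zero slopes and consecutive intercepts increasing by one. Let $\Theta$ be a closed ball with $\beta^\circ$ in its interior. The parameters giving nonnegative probabilities on the full data form the set

$$C_N=\{\beta\in\Theta:\ a_j(x_i)^T\beta\ge0,\ 1\le i\le N,\ 1<j<J\}.$$

All results and proofs remain valid if only the constraints with $j=y_i$ are imposed throughout.

With $F_N=N^{-1}\sum_if_i$, define for $t\in\mathbb R^d$

$$\hat\beta_{full}(t)=\arg\min_{\beta\in C_N}\{F_N(\beta)-t^T\beta\}.$$

The maximum likelihood estimator is $\hat\beta_{full}=\hat\beta_{full}(0)$. For random data, define $\beta_{pop}(t)$ and $\beta_{pop}$ in the same way from $F=Ef$ and the set $C$ of parameters in $\Theta$ that satisfy the constraints almost surely.

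The negative results use the three-category model

$$\operatorname{logit}P(y\le j\mid x)=(1,x^T)\beta_j,\qquad j=1,2,\quad x\in\mathbb R^{d_x},\tag{2.3}$$

for which $d=2d_x+2$. Its gap is written $\theta_0+\theta^Tx$, so proportional odds means $\theta=0$.

**Assumption 1.** $N^{-1}\sum_iL_i^4\le\Lambda$, and $N^{-1}\sum_i\nabla^2f_i^0\succeq\lambda I$ on $\Theta$, where $\lambda>0$.

**Assumption 2.** The observations are independent and identically distributed, $EL^4<\infty$, and $E\nabla^2f^0(0)$ is positive definite.

**Assumption 3.** $E\{1/\tau(\beta_{pop})\}<\infty$.

Assumption 1 concerns a fixed data set. None of the assumptions requires a correct model or separated curves.

**Lemma 1.** *Under Assumption 2, almost surely, Assumption 1 holds for all large $N$ with fixed constants, and $\hat\beta_{full}\to\beta_{pop}$. If the covariates are also bounded, Assumption 3 holds.*

### 2.2 Two-Step Poisson Subsampling

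Given independent $R_i\sim\text{Bernoulli}(p_i)$, the subsample objective is $F^*=N^{-1}\sum_{i:R_i=1}f_i/p_i$.

The two-step algorithm first computes the maximum likelihood estimator $\hat\beta_{pilot}$ on a uniform Poisson subsample of expected size $n_0$. It then draws a second subsample with

$$p_i=\min\left\{1,\ (1-\rho)\frac{n\|Bu_i(\hat\beta_{pilot})\|}{\sum_l\|Bu_l(\hat\beta_{pilot})\|}+\rho\frac nN\right\},\tag{2.4}$$

for fixed $\rho\in(0,1]$. The formula for $u_i$ is used whatever the sign of the pilot gap. We allow any nonzero matrix $B$, possibly depending on the full data and the pilot. This covers the A-optimal rule of YYA, its two randomized approximations, the L-optimal rule and uniform sampling.

The estimator $\hat\beta_{ts}$ minimizes the pooled objective $F^{ts}=(n_0F_1^*+nF_2^*)/(n_0+n)$ over $\Theta$, subject to the ordering constraints at the sampled points.

**Theorem 1.** *Consider Model (2.3) under Assumption 2, with $x\sim N(0,\Sigma)$ and $\Sigma$ nonsingular. Suppose that $P(y=j\mid x)\ge c_1e^{-c_2\|x\|}$ for all $j$ and some $c_1,c_2>0$, that $\beta_{pop}$ is interior to $\Theta$, and that $Eu(\beta_{pop})\ne0$. There are $c,K_0>0$ such that, if $n_0\to\infty$, $n_0\le n$ and $n^{K_0}\le N\le e^n$, then*

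$$P\left(\|\hat\beta_{ts}-\hat\beta_{full}\|\ge c/\sqrt{\log n}\right)\to1.$$

**Remark 1.** Here $\beta_{pop}$ is the best proportional odds fit. The condition $Eu(\beta_{pop})\ne0$ is the departure that a score test of proportional odds detects. Thus the failure occurs when an analyst would be led to free the slopes. The theorem does not contradict YYA, whose separation assumption excludes this setting.

## 3. Constrained Poisson Subsampling and its Cost

In Theorem 1, the subsample fit is free to violate constraints at points it has not seen. We therefore subsample the objective but keep all the constraints:

$$\hat\beta_{con}\in\arg\min_{\beta\in C_N}F^*(\beta).$$

The scores and the Hessian can still be arbitrarily large. The next theorem shows that this does not affect the rate.

**Theorem 2.** *Fix a data set satisfying Assumption 1, and suppose $p_i\ge m/N>0$ for all $i$. Let $\tilde\beta\in C_N$ minimize $F^*(\beta)-t^T\beta$ over $C_N$ to within $\eta\ge0$. Then*

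$$E\|\tilde\beta-\hat\beta_{full}(t)\|^2\le K(m^{-1}+\eta),$$

*where $K$ depends only on $d,\lambda,\Lambda,\Theta$. In particular, if $p_i\ge\rho n/N$, then $E\|\hat\beta_{con}-\hat\beta_{full}\|^2\le K/(\rho n)$.*

Enforcing $C_N$ requires returning to the data, for example to add violated constraints as in Clarkson (1995). It is natural to ask whether a better sampling rule could avoid this.

A *scan* reads the observations once in their stored order. An algorithm's *memory* is what it retains between observations, and its computing time is unrestricted. Let $\mathcal B$ be the class of data sets satisfying Assumption 1 with $\max_iL_i^4\le\Lambda$.

**Theorem 3.**

*(a) For all sufficiently large $n\le N$, there is an algorithm that makes $d+2$ scans, retains $O(n)$ observations, and returns $\tilde\beta\in C_N$ with $E\|\tilde\beta-\hat\beta_{full}\|^2\le K/n$ on every data set in $\mathcal B$.*

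*(b) Consider Model (2.3) with $d_x\ge3$ and $\Theta$ sufficiently large. There are $\lambda,\Lambda$ such that the following holds for every $k\ge1$, with a constant $c=c(k,d,\Theta)>0$. Any randomized algorithm with $k$ scans and $S\ge2$ bits of memory has, on some data set in $\mathcal B$,*

$$P\left(\|\tilde\beta-\hat\beta_{full}\|\ge cS^{-12k/(d-6)}\right)\ge1/3.$$

*This data set has size polynomial in $S$, with $O(\log S)$ bits per observation.*

**Remark 2.** With $n^{1+o(1)}$ bits, mean squared error $O(1/n)$ on $\mathcal B$ therefore needs at least $(d-6)/24$ scans. This applies whatever probabilities, summaries or estimator are used, so no fixed number of steps works in all dimensions. For the other three links the loss is Lipschitz on bounded covariates, and under the analogous design condition one uniform subsample suffices.

## 4. Optimal Probabilities and Practical Implementation

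For distribution theory, we oversample the observations with small gaps. Given a pilot $\hat\beta_{pilot}\in C_N$, a matrix $\hat A$ and $\delta>0$, evaluate at the pilot

$$\omega_i=1+\frac1{\tau_i+\delta},\qquad \hbar_i=\left\|\hat A\left(-\nabla\phi_i+\frac{a_i}{g_i+\delta\|a_i\|}\right)\right\|.$$

For fixed $\rho\in(0,1)$, use

$$p_i=\min\left\{1,\frac nNq_i\right\},\qquad q_i=(1-\rho)\frac{\hbar_i}{N^{-1}\sum_l\hbar_l}+\rho\frac{\omega_i}{N^{-1}\sum_l\omega_l}.\tag{4.1}$$

The expected subsample size is at most $n$. In the two theorems below, $u$ and $\tau$ are evaluated at $\beta_{pop}$.

**Theorem 4.** *Suppose Assumptions 2 and 3 hold, $n\to\infty$ and $n/N\to0$. Suppose also that $\delta\to0$, $P(\|\hat\beta_{pilot}-\beta_{pop}\|\le\delta)\to1$, and $\hat A\to A$ in probability with $E\|Au\|>0$. Define*

$$q=(1-\rho)\frac{\|Au\|}{E\|Au\|}+\rho\frac{1+1/\tau}{E(1+1/\tau)},\qquad V=E\frac{uu^T}q,$$

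$$T_N(z)=\sqrt n\{\hat\beta_{full}(z/\sqrt n)-\hat\beta_{full}\}.$$

*Then $V$ is finite. Let $Z\sim N(0,V)$ be independent of everything else. Under (4.1), given the data and the pilot, the bounded Lipschitz distance between the laws of $\sqrt n(\hat\beta_{con}-\hat\beta_{full})$ and $T_N(Z)$ tends to zero in probability.*

Any consistent pilot is admissible if $\delta$ decreases slowly enough. The theorem assumes nothing about the shape of $C$, and $T_N$ need not be linear. When $T_N$ is nearly linear, its matrix can be estimated by finite differences, in the spirit of Hong and Li (2018).

> **Algorithm 1: Constrained optimal subsampling**
>
> **Pilot.** Set $\delta=n_0^{-1/3}$. Draw a uniform Poisson subsample of expected size $n_0$, with objective $F_1^*$. For $t=0,\delta e_1,\dots,\delta e_d$, let $\hat\beta_{pilot}(t)$ minimize $F_1^*(\beta)-t^T\beta$ over $C_N$.
>
> **Probabilities.** Let the $k$-th column of $\hat A$ be $\{\hat\beta_{pilot}(\delta e_k)-\hat\beta_{pilot}(0)\}/\delta$. Compute (4.1) at $\hat\beta_{pilot}(0)$.
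>
> **Estimation.** Draw a new Poisson subsample and return $\hat\beta_{con}$.

To measure how well $C_N$ approximates $C$, fix a neighborhood $U$ of $\beta_{pop}$. Let $\epsilon_N$ be the least $s\in[0,1]$ with $(1-s)(C_N\cap U)+s\beta^\circ\subset C$.

**Theorem 5.** *Suppose Assumptions 2 and 3 hold, and $\beta_{pop}(t)$ is differentiable at zero with derivative $A$ satisfying $E\|Au\|>0$. Let $n_0\to\infty$, $n_0\le n$, $n/N\to0$, and $n\epsilon_N\to0$ in probability. Then Algorithm 1 satisfies, conditionally on the data in probability,*

$$\sqrt n(\hat\beta_{con}-\hat\beta_{full})\to N(0,AVA^T)$$

*in distribution, and*

$$\operatorname{tr}(AVA^T)\le\frac{(E\|Au\|)^2}{1-\rho}.$$

*Moreover, $(E\|Au\|)^2$ is the infimum of $\operatorname{tr}\{AE(uu^T/q')A^T\}$ over all sampling intensities $q'>0$ with $Eq'=1$.*

**Remark 3.** If the covariates are bounded and $\beta_{pop}$ is interior to $C$, then $\epsilon_N=0$ for small $U$ and $A=(\nabla^2F)^{-1}$. The first term of (4.1) then has the same limit as the A-optimal rule of YYA.

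## 5. Examples

Both examples fit Model (2.3), with $\Theta$ sufficiently large, to data from the baseline-category model

$$P(y=2\mid x)=\pi(x):=\sigma(bx_1),\qquad P(y=1\mid x)=P(y=3\mid x).\tag{5.1}$$

At the linear predictors $(-g/2,g/2)$, the conditional expected loss is stationary under a common shift, by symmetry. Its derivative in $g$ is

$$r(x,g)=\frac{\{1-\pi(x)\}\sigma(g/2)}2-\frac{\pi(x)}{2\sinh(g/2)}.$$

### 5.1 Gaussian Covariates

For $x\sim N(0,\Sigma)$, the fit $\beta_{pop}$ has the constant gap $g$ solving $Er(x,g)=0$. For every $b\ne0$, $r$ is strictly monotone in $x_1$, so $E(x_1r)\ne0$. Theorem 1 therefore applies under arbitrarily small misspecification. Assumption 3 holds because the gap is constant. For the same data, Theorems 2 and 4 give the rate $n^{-1/2}$ for the constrained fit.

### 5.2 Bounded Covariates

**Proposition 1.** *Let $x$ be uniform on the unit ball, with $d_x\ge4$, and let $b$ in (5.1) be sufficiently large. Then $\beta_{pop}$ has gap $\vartheta(1+x_1)$ for some $\vartheta>0$, and $\nabla F(\beta_{pop})=\mu\ell$, where $\mu>0$ and $\ell^T\beta=\theta_0-\theta_1$. If $n_0\to\infty$ and $n_0\le n=o\{(N/\log N)^{2/(d_x+1)}\}$, Theorem 5 applies with*

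$$A=Q\left\{Q^T\left(\nabla^2F(\beta_{pop})+\frac\mu\vartheta\Pi\right)Q\right\}^{-1}Q^T.$$

*The columns of $Q$ form a basis of $\ell^\perp$, and $\Pi$ is the symmetric matrix of the quadratic form $\sum_{k\ge2}\theta_k^2$.*

Thus the fitted curves touch although all true probabilities are bounded away from zero. The matrix in the optimal probabilities is singular, and it contains the curvature of the covariate support.

## 6. Conclusion

Without separated curves, two-step subsampling for the cumulative link can lose every polynomial rate. Keeping the full set of ordering constraints restores the usual rate under moment and design conditions. With bounded covariates and nearly linear storage, the worst-case price is a number of scans proportional to $d$.

The results are theoretical, with $d$ fixed, and no simulations are reported. The constants in Theorem 3 are not optimized. Its upper bound controls scans and storage but not arithmetic, and its lower bound uses an unfavorable ordering of the data. Whether random order permits fewer scans is left open.

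## Supplementary Material

Positive constants $c$ and $K$ may change between lines. Write $\xi_i=R_i/p_i-1$.

### S1. Proof of Lemma 1

For large $M$, the matrix $E\{\nabla^2f^0(0)\mathbb I(L\le M)\}$ is positive definite. On $\{L\le M\}$ we have $\nabla^2f^0(\beta)\succeq c\nabla^2f^0(0)$ throughout $\Theta$. The strong law gives Assumption 1.

The observed constraint vectors are almost surely dense in their support, so $C_N\downarrow C$. Let $\beta'\in C$ be a limit point of $\hat\beta_{full}$. The uniform strong law applies to $f^\eta=\phi-\log(g_++\eta)\le f$. Since $F_N(\hat\beta_{full})\le F_N(\beta_{pop})$, it gives $Ef^\eta(\beta')\le F(\beta_{pop})$. Letting $\eta\downarrow0$ and using strong convexity yields $\beta'=\beta_{pop}$.

The difference quotients of $f$ at $\beta_{pop}$ towards $\beta^\circ$ have nonnegative means. As the step shrinks, they decrease to $\nabla\phi^T(\beta^\circ-\beta_{pop})-(1-g)/g$. Monotone convergence gives $E(1/g)<\infty$, which implies Assumption 3 for bounded covariates. ∎

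### S2. Proof of Theorem 1

All bounds below hold with probability tending to one, with constants independent of $K_0$. Gaussian support forces $\theta=0$ on $C$, and finiteness of $F(\beta_{pop})$ gives $\theta_{0,pop}>0$. Hence $G=-Eu(\beta_{pop})\ne0$ is orthogonal to the subspace $\{\theta=0\}$. By Lemma 1, the pilot gap $\tilde g(x)$ has intercept at least some $c_3>0$.

*Step 1: a bound on the probabilities.* For a leading right singular vector $v$ of $B$, we have $\|Bu\|\ge\|B\|\,|v^Tu|$. When $\|x\|\le1$, uniformly on $\Theta$, $|v^Tu|\ge c(v^Tw_1)^2$ if $y=1$, and $|v^Tu|\ge c(v^Tw_2)^2$ if $y=3$. The average of these quadratic forms converges to a positive definite form. Thus $\sum_l\|Bu_l\|\ge cN\|B\|$, and

$$p_i\le\min\{1,\ K(n/N)L_i(1+1/|\tilde g(x_i)|)\}.$$

*Step 2: no distant point is sampled.* Put $|x|_\Sigma=\|\Sigma^{-1/2}x\|$ and $R^2=24\log n$. The pilot contains no point with $|x|_\Sigma>R$, and the other observations are independent of the pilot. Summing the last bound over those with $|x|_\Sigma>R$, the conditional expectation is at most

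$$Kn\,E\big[L\{1+\min(N,1/|\tilde g|)\}\mathbb I(|x|_\Sigma>R)\big].$$

Use $L\,\mathbb I(|x|_\Sigma>R)\le Ke^{-R^2/8}e^{|x|_\Sigma^2/4}$, which changes the law of $x$ to $N(0,2\Sigma)$. A normal variable with mean at least $c_3$ has density at most $K$ on $[-c_3/2,c_3/2]$, whatever its variance. The expectation is therefore at most $Kne^{-R^2/8}\log N\le K/n$.

*Step 3: the subsample fit is far from proportional odds.* Take $h=-cG/R$ with $c$ small. Along the segment from $\beta_{pop}$ to $\beta_{pop}+h$, all sampled gaps exceed $\theta_{0,pop}/2$, so $\nabla^2F^{ts}=O_P(1)$ there. Also $\nabla F^{ts}(\beta_{pop})=G+O_P(n^{-1/2})$, because $p_i\ge\rho n/N$ and $n_0\le n$. Convexity on the left and Taylor expansion on the right give

$$-K\|\hat\theta_{ts}\|-O_P(n^{-1/2})\le F^{ts}(\hat\beta_{ts})-F^{ts}(\beta_{pop})\le-c\|G\|^2/R+O_P(R^{-2}).$$

Hence $\|\hat\theta_{ts}\|\ge c/\sqrt{\log n}$.

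*Step 4: the full fit is closer.* Let $s=c\sqrt{\log N}$ with $c$ small. For each choice of signs, the event $\{y=2,\ \pm x_k\ge s\text{ for all }k\}$ has probability at least $N^{-1/2}$. So each occurs in the data. The corresponding constraints give $s\|\hat\theta_{full}\|_1\le\hat\theta_{0,full}\le K$. Therefore $\|\hat\theta_{full}\|\le K/\sqrt{K_0\log n}$, and a large $K_0$ completes the proof. ∎

### S3. Proof of Theorem 2

We use a maximal inequality of Pollard (1990, Sections 4 and 7). Let $X_i(h)$ be independent processes indexed by a subset of $\mathbb R^d$. Suppose each realization is a monotone function of a linear form in $h$, and $|X_i(h)|\le\bar X_i$. Their pseudodimension is bounded in terms of $d$, and

$$E\sup_h\Big|\sum_i\{X_i(h)-EX_i(h)\}\Big|^4\le K_d\,E\Big(\sum_i\bar X_i^2\Big)^2.\tag{S.1}$$

Write $\hat\beta=\hat\beta_{full}(t)$ and $\mathcal E(\beta)=F_N(\beta)-F_N(\hat\beta)-t^T(\beta-\hat\beta)$. For $0<\varepsilon\le1/2$, put

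$$\beta^\varepsilon=\hat\beta+(1-\varepsilon)(\beta-\hat\beta),\qquad \mathcal S(\varepsilon,r)=\{\beta^\varepsilon:\beta\in C_N,\ \mathcal E(\beta^\varepsilon)\le r\}.$$

Shrinking towards the optimum is a device from likelihood theory for convex models (Patilea, 2001).

**Lemma 2.** *Under Assumption 1, if $p_i\ge m/N$ for $i\in I$ and $r\ge1/m$, then*

$$E\sup_{\beta\in\mathcal S(\varepsilon,r)}\Big|\frac1N\sum_{i\in I}\xi_i\{f_i(\beta)-f_i(\hat\beta)\}\Big|^4\le K_\varepsilon(r/m)^2.$$

*Proof.* Let $\beta=\hat\beta+h\in\mathcal S(\varepsilon,r)$, and let $\hat g_i>0$ be the gaps at $\hat\beta$. Because all constraints are imposed, $g_i\ge\varepsilon\hat g_i$ for every $i$.

By concavity of $1-e^{-g}$, the number $v_i=\log\{(1-e^{-g_i})/(1-e^{-\hat g_i})\}$ is at least $\log\varepsilon$. By the same concavity, $-\log(1-e^{-g_i})$ exceeds its tangent at $\hat g_i$ by at least $e^{v_i}-1-v_i\ge c_\varepsilon(v_i^2+v_i^4)$. The first-order condition at $\hat\beta$ now gives

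$$\frac\lambda2\|h\|^2+\frac{c_\varepsilon}N\sum_i(v_i^2+v_i^4)\le\mathcal E(\beta)\le r.\tag{S.2}$$

Put $z_i=a_i/\hat g_i$. Then $\log(1+z_i^Th)=v_i+\psi(g_i)-\psi(\hat g_i)$. By (S.2) and boundedness of $\Theta$, these numbers have average second and fourth powers at most $K_\varepsilon r$.

The set of possible $h$ is compact. Choose in it a basis $h_1,\dots,h_{d'}$ of its span with maximal volume. By Cramer's rule, every possible $h$ has coefficients in $[-1,1]$ in this basis. For $s\ge\varepsilon-1$,

$$\log(1+|s|)\le|\log(1+s)|\le K_\varepsilon\log(1+|s|).$$

Subadditivity of $\log(1+|s|)$ therefore gives the envelope

$$|\log(1+z_i^Th)|\le\bar e_i:=K_\varepsilon\sum_k|\log(1+z_i^Th_k)|,\qquad \frac1N\sum_i(\bar e_i^2+\bar e_i^4)\le K_\varepsilon r.$$

Each term of $\phi_i$ is a monotone 1-Lipschitz function of a linear form. Its increment has envelope $2L_i\max\|h\|$, which satisfies the same bound.

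Apply (S.1) to each term of $f_i$, using $E\xi_i^2\le N/m$ and $E\xi_i^4\le2(N/m)^3$. The result is at most $K_\varepsilon(r^2/m^2+r/m^3)$, and $r\ge1/m$ completes the proof. ∎

Now let $r\ge\max(2\eta,1/m)$. If $\mathcal E(\tilde\beta^\varepsilon)>r$, some $\beta'\in\mathcal S(\varepsilon,r)$ between $\hat\beta$ and $\tilde\beta^\varepsilon$ has $\mathcal E(\beta')=r$. By convexity, $F^*(\beta)-t^T\beta$ is at most $\eta$ larger at $\beta'$ than at $\hat\beta$. The supremum in Lemma 2, with all indices included, is then at least $r/2$. Thus

$$P\{\mathcal E(\tilde\beta^\varepsilon)>r\}\le K_\varepsilon/(mr)^2.\tag{S.3}$$

Integrating in $r$ and using $\|\tilde\beta-\hat\beta\|^2\le8\mathcal E(\tilde\beta^{1/2})/\lambda$ proves the theorem. ∎

Under Assumption 2, the same proof gives (S.3) with $(F_N,F^*,C_N,m)$ replaced by $(F,F_N,C,N)$. Averages become expectations, and the first-order condition follows by monotone convergence as in S1. We call this the *population version* of (S.3).

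### S4. Proof of Theorem 3

**Part (a).** Use one scan to draw a uniform Poisson subsample of expected size $n$. If its size exceeds $2n$, which has probability at most $1/n$, return $\beta^\circ$.

Otherwise, $0\le F^*\le K$ on a fixed ball around $\beta^\circ$ inside $C_N$. Let $W$ be the set of points of $C_N$ at which $F^*$ is within $1/n$ of its minimum. By convexity, $W$ contains a copy of that ball scaled by $c/n$. So $\operatorname{vol}(W)\ge cn^{-d}$.

Every bounded convex set with nonempty interior contains $n$ points that meet all its convex subsets of relative volume at least $K\log n/n$. Indeed, John's theorem gives each such subset an inscribed ellipsoid with at least $d^{-d}$ of its volume. The $\epsilon$-net theorem (Haussler and Welzl, 1987) then applies to the class of ellipsoids.

Starting from $\Theta$, repeat the following step.

1. Choose $n$ such test points in the current set.
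2. In one scan, retain a violated constraint for each infeasible test point.
3. Intersect the current set with these constraints, and with $\{F^*<F^*(\beta')\}$ for every feasible test point $\beta'$.

The new set is convex and misses all the test points, so its volume is multiplied by at most $K\log n/n$. It contains $W$ as long as no test point has belonged to $W$. For large $n$, we have $(K\log n/n)^{d+1}\operatorname{vol}(\Theta)<cn^{-d}$. Hence the best feasible test point after $d+1$ steps lies in $W$, and Theorem 2 applies with $\eta=1/n$. The test points can be recomputed from the retained observations.

**Part (b).** We use the two-party lower bound for tree pointer jumping, which is proved by round elimination (Klauck et al., 2007; Chakrabarti et al., 2016). In a complete $b$-ary tree of fixed depth $D\ge2$, each internal node points to a child, and each leaf carries a bit. Alice knows the even depths and Bob the odd depths. Any randomized protocol with at most $D-1$ messages that finds the bit at the end of the pointer path, with probability at least $2/3$, communicates at least $c_Db$ bits.

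Nested convex constructions are used for streaming linear programming by Chan and Chen (2007) and Assadi et al. (2019). The construction below controls parameter error in a likelihood with bounded covariates. Take $D=2k$, $m=d_x-2$ and $b$ large.

*Step 1: encoding the tree.* Fix a small $\varepsilon\le1/8$. Choose $z_1,\dots,z_b$ in the $\varepsilon$-ball of $\mathbb R^m$, at mutual distances at least $3\varrho$, where $\varrho=cb^{-1/m}\le\varepsilon$.

Give the root the center $0$. The children of a node $\nu$ of depth $l$ and center $c_\nu$ have centers $c_\nu+\varrho^lz_j$. Associate with $\nu$ the closed ball of radius $\varrho^l$ around $c_\nu$. Balls of equal depth are disjoint, and each lies in the interior of its parent's half-radius ball.

Let $z(\nu)=z_j$ if $\nu$ points to child $j$. At a leaf, let $z(\nu)=\pm\varepsilon e_1$ according to its bit. Let $\chi$ be smooth, equal to one on the ball of radius $1/2$, and supported in the unit ball. Put

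$$B_\nu(v)=\varrho^lz(\nu)^T(v-c_\nu)\,\chi\{(v-c_\nu)/\varrho^l\},$$

$$H_A(v)=\frac{\|v\|^2}2-2\sum_{\nu\text{ of even depth}}B_\nu(v),\qquad H_B(v)=\frac{\|v\|^2}2-2\sum_{\nu\text{ of odd depth}}B_\nu(v).$$

Since $\|\nabla^2B_\nu\|\le K\varepsilon$, both Hessians lie between $I/2$ and $2I$ for small $\varepsilon$.

Let $\nu_0,\dots,\nu_D$ be the pointer path, and put $v^\circ=\sum_l\varrho^lz(\nu_l)$. At $v^\circ$ only the path nodes contribute, and their cutoffs are locally equal to one. Hence $H=(H_A+H_B)/2$ satisfies $\nabla H(v^\circ)=0$. Distinct possible values of $v^\circ$ are at least $2\Delta$ apart, where $\Delta=\varepsilon\varrho^D$, and $v^\circ$ determines the desired bit.

Fix a $\Delta/8$-net of the ball of radius two, with $O(\Delta^{-m})$ points. Let $\bar H_A$ and $\bar H_B$ be the maxima of the tangent planes at the net points, and let $\bar H$ be their average. On that ball, $H-\Delta^2/64\le\bar H\le H$. Compare $\bar H$ at $v^\circ$ and on the sphere of radius $\Delta/2$ around it. Convexity then gives

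$$\bar H(v)\ge H(v^\circ)+\Delta^2/32\quad\text{whenever }\|v-v^\circ\|\ge\Delta/2.\tag{S.4}$$

*Step 2: the data.* Write $\theta=(\theta_1,\theta_2,v)$ and $\ell^T\beta=\theta_0-\theta_1$. Set $\zeta=c_4\Delta^2$, with $c_4$ small.

For each of her tangent planes $\alpha+s^Tv$, Alice creates an observation with $y=2$ and $x=(-1-\zeta\alpha,-1,-s)$. Bob does the same with second coordinate $+1$. Both gradients equal $v$ outside the unit ball, so $\|s\|\le3$, and $\|x\|\le4$ for large $b$. Averaging the two players' constraints gives

$$\ell^T\beta\ge\zeta\theta_1\bar H\{v/(\zeta\theta_1)\}\qquad\text{for }\beta\in C_N\text{ with }\theta_1>0.\tag{S.5}$$

The two constraints from the net point nearest $v^\circ$ also give $\ell^T\beta\ge-K\Delta$ on all of $C_N$.

We add observations known to both players. Let $\bar\beta$ have linear predictors $\mp(1+x_1)/2$, and take $\Theta$ to contain it in its interior. For $x$ uniform on $\{\pm e_l/2:l\le d_x\}$, let $\pi_y(x)$, $u$ and $\mathcal I\succ0$ be the model probabilities, score and Fisher information at $\bar\beta$. For a small fixed $\mu>0$,

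$$P_0(y\mid x)=\pi_y(x)(1-\mu\ell^T\mathcal I^{-1}u)$$

is a positive conditional distribution. Its expected loss $F_0$ has $\nabla F_0(\bar\beta)=\mu\ell$. Its logistic part is $2\lambda$-strongly convex on $\Theta$ for some $\lambda>0$.

Add copies of these support points until the players' observations form a fraction at most $\zeta^3$ of the data, and each support point has its $P_0$-frequency up to a factor $1\pm\zeta^2$. The data set then belongs to $\mathcal B$ and has size polynomial in $b$.

*Step 3: the fit reveals the path.* Define $\beta'$ with linear predictors summing to zero and

$$\theta_1=1,\quad v=\zeta v^\circ,\quad \theta_2=\zeta(H_B-H_A)(v^\circ)/2,\quad \theta_0=1+\zeta H(v^\circ)+\zeta^2.$$

All its gaps are at least $\zeta^2$, and $\|\beta'-\bar\beta\|\le K\zeta$. Write $\hat\beta=\hat\beta_{full}$. Since losses are nonnegative, $F_N(\hat\beta)\le F_N(\beta')$ implies $F_0(\hat\beta)\le F_0(\beta')+K\zeta^2$. Strong convexity and Taylor expansion give

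$$\mu\ell^T\hat\beta+\lambda\|\hat\beta-\bar\beta\|^2\le\mu\zeta H(v^\circ)+K\zeta^2.$$

Since $\ell^T\hat\beta\ge-K\Delta$, this forces $\hat\theta_1\in[1/2,3/2]$ for large $b$. If $\|\hat v/(\zeta\hat\theta_1)-v^\circ\|\ge\Delta/2$, then (S.4) and (S.5) give

$$\mu\zeta\Delta^2/64\le K\zeta^2+K\zeta\|\hat\beta-\bar\beta\|-\lambda\|\hat\beta-\bar\beta\|^2\le K'\zeta^2,$$

which is false for small $c_4$. Consequently, any estimate within $c\zeta\Delta$ of $\hat\beta$ determines $v^\circ$, and hence the bit.

Rounding the players' covariates to multiples of $\zeta^3$ changes the constraints by $O(\zeta^3)$. This leaves the argument intact and uses $O(\log b)$ bits per observation.

Store Bob's observations last. A $k$-scan algorithm gives a protocol with $2k-1=D-1$ messages of $S$ bits. For $b=\lceil KS\rceil$ with $K$ large, it must fail with probability at least $1/3$ on some input. Finally, $\zeta\Delta\asymp b^{-6k/m}\asymp S^{-12k/(d-6)}$. ∎

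### S5. Proof of Theorem 4

The bounds $\|u\|\le KL+1/\tau$ and $q\ge c(1+1/\tau)$ show that $V$ is finite. By passing to subsequences, we may assume that the pilot conditions hold almost surely, and then fix the data and the pilot. We use the notation of S3 with $t=0$.

Each finite $\tau_i$ is 1-Lipschitz, so eventually $\tau_i(\hat\beta_{pilot})+\delta\ge\tau_i(\beta_{pop})$. Thus $\omega_i$ and $\hbar_i$ have the integrable envelope $K\{L_i+1/\tau_i(\beta_{pop})\}$. By the strong law and dominated convergence, their averages tend to $E(1+1/\tau)$ and $E\|Au\|$. In particular, $p_i\ge cn/N$.

Fix $\varepsilon$, $M\ge1$ and a small $\kappa>0$. Put $I=\{i:\tau_i(\beta_{pop})\le\kappa\}$ and $\mathcal S=\mathcal S(\varepsilon,M/n)$.

*Small gaps.* Eventually $p_i\ge cn/(\kappa N)$ on $I$. By Lemma 2, the contribution of $I$ to the increments of $n(F^*-F_N)$ on $\mathcal S$ has supremum with fourth moment at most $K_\varepsilon(M\kappa)^2$.

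*Other observations.* For $i\notin I$, the derivatives of $f_i$ of order $l\le3$ are bounded by $K_\kappa L_i^l$ near $\beta_{pop}$. Put

$$Z_\kappa=\frac{\sqrt n}N\sum_{i\notin I}\xi_iu_i(\hat\beta).$$

Its covariance matrix is $N^{-1}\sum_{i\notin I}(1/q_i-n/N)_+u_i(\hat\beta)u_i(\hat\beta)^T$, which tends to $V_\kappa=E\{uu^T\mathbb I(\tau>\kappa)/q\}$. The fourth moments of its summands add to $O(1/n)$. Hence $Z_\kappa\to N(0,V_\kappa)$ in distribution.

On $\mathcal S$ we have $\|\beta-\hat\beta\|=O(n^{-1/2})$. Also $N^{-1}\sum_{i\notin I}\xi_i\nabla^2f_i(\hat\beta)=O_P(n^{-1/2})$ and $N^{-1}\sum_i|\xi_i|L_i^3=O_P(1)$. So the quadratic and cubic Taylor terms of the sampling error are $O_P(n^{-3/2})$.

Set $s=Z_\kappa/\sqrt n$ and $G(\beta)=\mathcal E(\beta)-s^T(\beta-\hat\beta)$. We have shown that

$$\Gamma:=\sup_{\mathcal S}|F^*(\beta)-F^*(\hat\beta)-G(\beta)|$$

satisfies $\lim_{\kappa\to0}\limsup_NP(n\Gamma>\eta)=0$ for every $\eta>0$.

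*Comparison of minimizers.* The minimizer of $G$ on $C_N$ is $\check\beta=\hat\beta_{full}(s)$. Strong convexity gives $-\|s\|^2/(2\lambda)\le G(\check\beta)\le0$ and $\mathcal E(\check\beta)\le\|s\|^2/\lambda$. By these bounds, (S.3) and $V_\kappa\preceq V$, both $\check\beta^\varepsilon$ and $\hat\beta_{con}^\varepsilon$ lie in $\mathcal S$ with limiting probability arbitrarily near one when $M$ is large. The choice of $M$ does not depend on $\kappa$.

On this event, convexity and the optimality of $\hat\beta_{con}$ give

$$G(\hat\beta_{con}^\varepsilon)\le(1-\varepsilon)\{F^*(\check\beta^\varepsilon)-F^*(\hat\beta)\}+\Gamma\le(1-\varepsilon)^2G(\check\beta)+2\Gamma.$$

Therefore

$$\frac{\lambda n}2\|\hat\beta_{con}^\varepsilon-\check\beta\|^2\le\frac\varepsilon\lambda\|Z_\kappa\|^2+2n\Gamma.$$

Theorem 2 also gives $nE\|\hat\beta_{con}-\hat\beta_{con}^\varepsilon\|^2\le K\varepsilon^2$. Choosing first $\varepsilon$, then $M$, and then $\kappa$, we obtain for every $\eta>0$

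$$\lim_{\kappa\to0}\limsup_NP\big\{\|\sqrt n(\hat\beta_{con}-\hat\beta)-T_N(Z_\kappa)\|>\eta\big\}=0.$$

Strong convexity makes every $T_N$ Lipschitz with constant $1/\lambda$, and $V_\kappa\to V$. The theorem follows. ∎

### S6. Proof of Theorem 5

Take any deterministic sequence $t\to0$. With probability tending to one, $\hat\beta_{full}(t)\in U$, so

$$\beta'=(1-\epsilon_N)\hat\beta_{full}(t)+\epsilon_N\beta^\circ\in C.$$

By convexity and $C\subset C_N$, the point $\beta'$ minimizes $F_N(\beta)-t^T\beta$ over $C$ to within $O_P(\epsilon_N)=o_P(1/n)$. Apply the population version of (S.3) with $r=\eta/n$, for arbitrary $\eta>0$, on the event that this tolerance is at most $r/2$. Since $N/n\to\infty$,

$$\hat\beta_{full}(t)-\beta_{pop}(t)=o_P(n^{-1/2}).$$

Hence $T_N(z)\to Az$ in probability for each $z$. The convergence is uniform on compact sets by the Lipschitz bound.

Theorem 2 now gives $\hat\beta_{pilot}(t)-\beta_{pop}(t)=O_P(n_0^{-1/2})=o_P(\delta)$ at the $d+1$ values of $t$ in Algorithm 1. Thus $\hat A\to A$, and Theorem 4 yields the normal limit.

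The trace equals $E(\|Au\|^2/q)$, and the first term of $q$ gives the stated upper bound. The Cauchy–Schwarz inequality gives $E(\|Au\|^2/q')\ge(E\|Au\|)^2$. Letting $\rho\downarrow0$ shows that this is the infimum. ∎

### S7. Proof of Proposition 1

The function $\vartheta\mapsto E[(1+x_1)r\{x,\vartheta(1+x_1)\}]$ is continuous, strictly increasing and changes sign. Let $\vartheta$ be its root. At the corresponding parameter, symmetry gives $\nabla F=\mu\ell$, with $\mu=Er=-E(x_1r)$.

As $b\to\infty$, we have $\pi(x)\to\mathbb I(x_1>0)$. The root tends to a positive limit, and $-x_1r$ tends to a function that is positive almost everywhere. The envelope $K/(1+x_1)$ is integrable, so $\mu>0$ for large $b$. Since $C=\Theta\cap\{\theta_0\ge\|\theta\|\}$, this parameter satisfies the first-order conditions and equals $\beta_{pop}$.

On $C$, we have $g\ge\|\theta\|(1+\theta^Tx/\|\theta\|)$. The second factor has density $O(s^{(d_x-1)/2})$ near zero. Thus $Eg^{-9/4}$ is bounded near $\beta_{pop}$, and by uniform integrability $F$ is twice continuously differentiable on $C$ there.

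The restriction of $F$ to the surface $\theta_0=\|\theta\|$ has Hessian $Q^T(\nabla^2F+\mu\Pi/\vartheta)Q\succ0$ at $\beta_{pop}$. For small $t$, the implicit function theorem gives a stationary point of $F(\beta)-t^T\beta$ on this surface, with derivative $A$ at zero. Its multiplier remains positive, so it is $\beta_{pop}(t)$.

The scores for $y=1$ and $y=3$ span $\mathbb R^d$, so $E\|Au\|>0$. Assumption 3 follows from Lemma 1.

Finally, a cap of height $s$, jointly with $y=2$, has probability at least $cs^{(d_x+1)/2}$. Take $s=K(\log N/N)^{2/(d_x+1)}$. By the $\epsilon$-net theorem, with probability tending to one, every such cap contains an observation with $y=2$. Then $\theta_0\ge(1-s)\|\theta\|$ on $C_N$, which gives $\epsilon_N\le Ks$. ∎

## References

Assadi, S., N. Karpov, and Q. Zhang (2019). Distributed and streaming linear programming in low dimensions. In *Proceedings of the 38th ACM Symposium on Principles of Database Systems*.

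Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

Chakrabarti, A., G. Cormode, and A. McGregor (2016). Robust lower bounds for communication and stream computation. *Theory of Computing 12*(10), 1–35.

Chan, T. M. and E. Y. Chen (2007). Multi-pass geometric algorithms. *Discrete & Computational Geometry 37*, 79–102.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*, 488–499.

Ding, Z., K. Ickstadt, N. Klein, A. Munteanu, and S. Omlor (2026). Scalable learning of multivariate distributions via coresets. arXiv:2603.19792.

Ghosh, S. and S. Chaudhuri (2019). Maximum likelihood under constraints: Degeneracies and random critical points. arXiv:1910.01396.

Haussler, D. and E. Welzl (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry 2*, 127–151.

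Hong, H. and J. Li (2018). The numerical delta method. *Journal of Econometrics 206*, 379–394.

Klauck, H., A. Nayak, A. Ta-Shma, and D. Zuckerman (2007). Interaction in quantum communication. *IEEE Transactions on Information Theory 53*, 1970–1982.

Lie, H. C. and A. Munteanu (2024). Data subsampling for Poisson regression with pth-root-link. arXiv:2410.22872.

Okuno, A. and K. Harada (2023). An interpretable neural network-based non-proportional odds model for ordinal regression. arXiv:2303.17823.

Patilea, V. (2001). Convex models, MLE and misspecification. *The Annals of Statistics 29*, 94–123.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *The Annals of Statistics 35*, 634–672.

Wang, H., R. Zhu, and P. Ma (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association 113*, 829–844.

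Wurm, M. J., P. J. Rathouz, and B. M. Hanlon (2021). Regularized ordinal regression and the ordinalNet R package. *Journal of Statistical Software 99*(6).

Yao, Y. and H. Wang (2019). Optimal subsampling for softmax regression. *Statistical Papers 60*, 585–599.

Ye, Z., J. Yu, and M. Ai. Optimal subsampling for multinomial logistic models with big data. *Statistica Sinica*, preprint SS-2022-0277, doi:10.5705/ss.202022.0277.
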